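# A Short Proof of Support Recovery for Simplex Constrained Tail Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

The PERMITS algorithm of Chen, Zhu, Zhu and Wang (2025) fits a sparse linear model over the probability simplex. It alternates projected gradient steps with the removal of the smallest coordinate, and chooses among the resulting fits by an information criterion. Their main theorem states that it finds the true support with probability $1-O(p^{-3})$. We give a short proof of this theorem, with the same tolerance and the same minimum number of iterations. A single inequality, obtained by expanding the loss at the oracle estimator, controls the iterates, the overfitted models and the underfitted models. It replaces the coordinatewise error bound and the KKT case analysis of the original proof. The only external results needed are the inequalities of Hoeffding and Bernstein.

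**Keywords:** simplex constraint, projected gradient, oracle estimator, tail screening, variable selection consistency

## 1. Introduction

Consider the linear model
$$y=Xw^*+\xi,\qquad w^*\in\Delta:=\{w\in\mathbb R^p:\mathbf 1^\top w=1,\ w\ge 0\},$$
with a fixed design $X\in\mathbb R^{n\times p}$ and random noise $\xi$. The goal is to find $S^*=\operatorname{supp}(w^*)$ from the loss
$$f(w)=\frac1{2n}\|Xw-y\|_2^2,$$
where $p$ may be much larger than $n$. Chen et al. (2025, Theorem 15) showed that PERMITS achieves this. Their result concerns the vector that the algorithm actually returns, so a proof must control optimization error as well as statistical error.

### 1.1 Regularized methods

Penalized estimators are often analyzed by comparison with the oracle estimator, which is the least squares fit on $S^*$. Bounding the gradient of this fit outside $S^*$ is the familiar step of the primal-dual witness method (Wainwright, 2009). Oracle comparisons also underlie consistency results for $\ell_0$ penalties and information criteria (Zhang and Zhang, 2012; Kim et al., 2012). Ndaoud (2020) tracks the distance from thresholded gradient iterates to the oracle. We borrow this point of view.

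### 1.2 Regularization-free methods

Sign constraints can take the place of a penalty (Meinshausen, 2013; Slawski and Hein, 2013). Li et al. (2020) showed that minimizers of $f$ over $\Delta$ attain the Lasso rate, and suggested thresholding followed by an information criterion. Chen et al. (2025) extended this self-regularization property to projected gradient iterates, in the spirit of Agarwal et al. (2012).

To our knowledge, theirs is the only earlier proof of support recovery for PERMITS. After an $\ell_2$ bound for the iterates, it takes three further steps:

- an $\ell_\infty$ bound for exact constrained minimizers, by a case analysis of the KKT conditions (their Lemma 19);
- a comparison of exact minimizers on different supports (their Lemma 20);
- a second convergence argument on $S^*$, to return from exact minimizers to iterates.

### 1.3 Proposal and contribution

We center the self-regularization inequality at the oracle estimator rather than at $w^*$. Its error term then scales with the number of false variables and vanishes when there are none (Proposition 1). This has two consequences.

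1. The inequality holds at every point of the simplex, so it applies directly to computed vectors. We need no $\ell_\infty$ analysis and no exact minimizer on any set other than $S^*$.
2. One contraction estimate (Proposition 2) shows both that screening is safe and that the fit on $S^*$ is accurate enough for the criterion.

### 1.4 Outline of the paper

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. Appendix A contains the complete proofs. Appendix B, which the proofs do not use, gives two examples about the constants in the theorem.

### 1.5 Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $X_j$ for the columns of $X$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Let $\Delta_S=\{w\in\Delta:\operatorname{supp}(w)\subseteq S\}$. We assume $n\ge3$ and $p\ge2$, and put
$$s=|S^*|,\quad b=\min_{j\in S^*}w_j^*,\quad G=\frac{X^\top X}n,\quad z=\frac{X^\top\xi}n,\quad P=\log p\,\log\log n.$$
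Thus $\nabla f(w)=G(w-w^*)-z$.

## 2. Methodology

Both procedures in this section are those of Chen et al. (2025).

### 2.1 Projected gradient method

A projected gradient (PG) step on a set $S$ moves $w\in\Delta_S$ to
$$w^+=\arg\min_{x\in\Delta_S}m(x),\qquad m(x)=f(w)+\langle\nabla f(w),x-w\rangle+\frac M2\|x-w\|^2 .$$
The number $M$ is found by backtracking with parameters $L^0>0$ and $\gamma>1$. The first trial value is $L^0$, or $L^0\vee(M'/\gamma)$ if the previous step used $M'$. It is multiplied by $\gamma$ until $f(w^+)\le m(w^+)$. Under Condition (C1) below, every $M\ge L_f$ passes this test. Hence each step satisfies
$$f(w^+)\le m(w^+),\qquad L^0\le M\le \bar M:=L^0\vee\gamma L_f. \tag{1}$$
A PG run stops once it has made at least $T_{\min}\ge1$ steps and its last step is shorter than $\epsilon$.

### 2.2 Projected gradient method with tail screening

**Algorithm 1 (PERMITS).** Start from $S=\{1,\dots,p\}$ and any point of $\Delta$.

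1. Run PG on $S$ from the current point, and call the result $w$.
2. Record $w$ and $\mathrm{SIC}(w)=n\log f(w)+|S|P$.
3. If $|S|\ge2$, remove from $S$ an index $j\in\arg\min_{i\in S}w_i$. Return to step 1 with the point $(w-w_je_j)/(1-w_j)$.
4. Output the recorded vector with the smallest SIC.

## 3. Theoretical Properties

### 3.1 Conditions

We keep the labels of Chen et al. (2025) and write $\mu$ for their $\mu_f$.

**(C1)** $\|\nabla f(w)-\nabla f(w')\|\le L_f\|w-w'\|$ for all $w,w'\in\Delta$.

**(C2)** $\delta^\top G\delta\ge\mu\|\delta\|^2$ whenever $\mathbf 1^\top\delta=0$ and $\delta_j\ge0$ for all $j\notin S^*$.

**(C3)** The $\xi_i$ are i.i.d. and centered, with $\mathbb P(|\xi_i|\ge t)\le2e^{-t^2/\sigma^2}$ for $t\ge0$.

**(C4)** $b^2\ge C_0\sigma^2sP/(n\mu)$ for a sufficiently large constant $C_0$.

**(C5)** $|X_i^\top X_j|\le(c/s)\|X_i\|\|X_j\|$ for $i\ne j$, with a small constant $c\in(0,1)$.

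Condition (C2) defines the constant $\mu>0$ that appears in the theorem, and it is in force throughout. As in the original, the theorem does not list it, because (C5) implies it for normalized columns. Indeed, the vectors in (C2) satisfy $\|\delta\|_1\le2\sqrt s\|\delta\|$, so $G_{jj}=1$ gives $\delta^\top G\delta\ge(1-4c)\|\delta\|^2$.

Following Chen et al. (2025, Appendix C.5), we assume $G_{jj}\le K$ for a constant $K$, and we may take $K\ge\mu$. Then (C5) gives
$$G_{jj}\le K,\qquad |G_{ij}|\le K/s\quad(i\neq j). \tag{2}$$
Their proof treats $\sigma^2$ and $1/f$ as bounded, so the noise variance $v=\mathbb E\xi_1^2$ is understood to be a positive constant. Integrating (C3) gives $v\le2\sigma^2$. Finally, set
$$\kappa_1=\frac{\mu}{2\bar M},\qquad \kappa_2=1-\frac{\mu}{L_f}\in(0,1).$$

The constants hidden in $\lesssim$, $O(\cdot)$, $o(\cdot)$ and "large $n$" depend only on $\sigma,v,\mu,K,L^0,\gamma$, the constant $C_1$ of Theorem 4, and a positive lower bound for $\kappa_2$. In particular, $p$, $s$ and $L_f$ may all grow with $n$.

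### 3.2 Self-regularization around the oracle estimator

Let $u$ minimize $f$ over the *affine space* $\{w:\mathbf 1^\top w=1,\ \operatorname{supp}(w)\subseteq S^*\}$. It exists and is unique by (C2). For $\lambda>0$ and integers $k\ge0$, define
$$d(w)=\|w-u\|,\qquad r_k=\frac{8K\lambda}{\mu^2}\sqrt{k\wedge s}.$$
Note that $r_0=0$. The next two results are deterministic.

**Proposition 1.** *Suppose that (C2) and (2) hold and $\|z\|_\infty\le\lambda$. Then $\|u-w^*\|\le\sqrt s\lambda/\mu$. If $w\in\Delta$ has at most $k$ nonzero coordinates outside $S^*$, then*
$$f(w)-f(u)\ge\frac\mu4\big(d(w)^2-r_k^2\big). \tag{3}$$
*If $k=0$, then also $f(w)-f(u)\le Kd(w)^2$.*

**Proposition 2.** *Suppose in addition that (C1) holds and $u\in\Delta$. Let $S\supseteq S^*$ have size $s+k$, and put $q=e^{-\kappa_1T_{\min}}$. A PG run on $S$ from any $w^0\in\Delta_S$ stops, and its output $\widehat w$ satisfies*
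$$d(\widehat w)\le \big(q\,d(w^0)\big)\vee r_k
\qquad\text{and}\qquad
d(\widehat w)\le\frac{\epsilon}{e^{\kappa_1}-1}\vee r_k. \tag{4}$$

**Remark 3.** The proof of Proposition 2 adapts the argument for Theorems 10 and 13 of Chen et al. (2025), which is centered at $w^*$. With that center, the radius is of order $\sqrt s\lambda$ for every $S$. With center $u$, it shrinks to zero as $S$ shrinks to $S^*$.

### 3.3 Variable selection consistency of PERMITS

**Theorem 4 (Chen et al., 2025, Theorem 15).** *Suppose that (C1) and (C3)–(C5) hold, and let $C_1>0$ be any constant. Run PERMITS from any point of $\Delta$ with*
$$0<\epsilon\le\frac{C_1(e^{\kappa_1}-1)}{\mu}\sqrt{\frac{s\sigma^2\log p}{n}},\qquad T_{\min}\ge\frac{\log s}{\log(\kappa_2^{-1})}.$$
*Then its output has support $S^*$ with probability at least $1-O(p^{-3})$.*

**Remark 5.** Any $C_0\ge128\vee(\mu/\sigma^2)$ is large enough in (C4). The second term serves only to ensure $sP\le n$. When that inequality is known, $C_0=128$ suffices. Appendix B shows that the theorem fails in general if $C_0$ may not depend on $\sigma$, or if $\kappa_2$ may tend to zero.

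**Remark 6.** The original proof reduces the optimization error by the factor $\kappa_2$ per iteration. That is the rate for step size $1/L_f$, whereas backtracking may take shorter steps. Our proof covers all steps allowed by (1). It also works under the alternative condition $T_{\min}\ge(\bar M/\mu)\log(64K/\mu)$, which has no factor $\log s$ and needs no lower bound on $\kappa_2$.

## 4. Conclusion and Discussion

Support recovery for PERMITS follows from three uses of inequality (3). It makes the PG iterates contract, it limits what $k$ false variables can gain, and it bounds from below the cost of losing a true variable. Beyond supplying (C2), incoherence enters only in Proposition 1. An extension to more correlated designs would therefore need to replace only that proposition.

## Appendix A. Technical Proofs

### A.1 Proof of Proposition 1

Put $h=u-w^*$ and $g=\nabla f(u)=Gh-z$. By optimality of $u$, the coordinates of $g$ on $S^*$ share one value $\alpha$. Since $h$ is supported on $S^*$ and sums to zero, we have $h^\top g=0$. Hence
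$$\mu\|h\|^2\le h^\top Gh=z^\top h\le\lambda\sqrt s\,\|h\|.$$
So $\|h\|\le\sqrt s\lambda/\mu$ and $\|h\|_1\le s\lambda/\mu$. By (2), for every $j$,
$$|g_j-G_{jj}h_j|\le\lambda+\frac Ks\|h\|_1\le\Lambda:=\frac{2K\lambda}\mu .$$
For $j\notin S^*$ we have $h_j=0$, so $g_j\ge-\Lambda$. Some $i\in S^*$ has $h_i\le0$, so $\alpha=g_i\le\Lambda$.

Now take $w$ as in the statement. Since $w-u$ sums to zero, the expansion of $f$ at $u$ reads
$$f(w)-f(u)=\frac12(w-u)^\top G(w-u)+\sum_{j\notin S^*}(g_j-\alpha)w_j. \tag{5}$$
Cauchy–Schwarz, applied to each side of the identity $\sum_{j\notin S^*}w_j=\sum_{i\in S^*}(u_i-w_i)$, bounds their common value by $\sqrt{k\wedge s}\,d(w)$. With $d=d(w)$, (C2) and (5) therefore give
$$f(w)-f(u)\ge\frac\mu2d^2-2\Lambda\sqrt{k\wedge s}\,d=\frac\mu2(d^2-r_kd)\ge\frac\mu4(d^2-r_k^2).$$
If $k=0$, the sum in (5) vanishes. The $S^*\times S^*$ block of $G$ has absolute row sums at most $2K$, hence eigenvalues at most $2K$. This gives the upper bound. ∎

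### A.2 Proof of Proposition 2

Consider one step $w\to w^+$. The function $m$ is $M$-strongly convex, and $w^+$ minimizes it over $\Delta_S$. With (1), this gives the standard inequality (cf. Beck and Teboulle, 2009)
$$\begin{aligned}
f(w^+)&\le m(x)-\frac M2\|w^+-x\|^2\\
&=f(x)-\frac12(w-x)^\top G(w-x)+\frac M2\big(\|w-x\|^2-\|w^+-x\|^2\big)
\end{aligned}$$
for all $x\in\Delta_S$. Taking $x=w$ shows that $f\ge0$ drops by at least $L^0\|w^+-w\|^2/2$ at each step, so the run stops.

Now take $x=u$. If $d(w^+)>r_k$, then $f(w^+)>f(u)$ by (3), and (C2) yields $Md(w^+)^2\le(M-\mu)d(w)^2$. Since $1-\mu/M\le e^{-2\kappa_1}$, in all cases
$$d(w^+)\le \big(e^{-\kappa_1}d(w)\big)\vee r_k .$$
Iterating proves the first bound in (4). At the last step, $d(w)\le d(w^+)+\epsilon$. Substituting this and rearranging proves the second. ∎

### A.3 Proof of Theorem 4

Take $C_0\ge128\vee(\mu/\sigma^2)$. Since $b\le1$, (C4) gives $sP\le n$. If $n$ is bounded, then so is $p$, and the probability bound is trivial. So let $n$ be large. By Lemma 7 below, with probability at least $1-4p^{-3}$,
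$$\|z\|_\infty\le\lambda,\qquad v/4\le f(w^*)\le3v/4, \tag{6}$$
where $\lambda\lesssim\sqrt{\log p/n}$. We work on this event. By (C4),
$$\sqrt s\lambda\lesssim b/\sqrt{\log\log n}=o(b).$$
Proposition 1 then gives $\|u-w^*\|=o(b)$. Hence $u_i\ge b/2$ on $S^*$, and $u\in\Delta$.

**Step 1: screening reaches $S^*$.** Whenever $S\supseteq S^*$, the second bound in (4) gives $d(\widehat w)\lesssim\sqrt s\lambda$, so $\|\widehat w-w^*\|<b/2$. The coordinates of $\widehat w$ are thus above $b/2$ on $S^*$ and below $b/2$ elsewhere. By induction, all false indices are removed before any true one.

For $0\le k\le p-s$, let $w^{(k)}$ be the vector recorded when $|S|=s+k$, and put $d_k=d(w^{(k)})$. We have shown that $\operatorname{supp}(w^{(0)})=S^*$ and $d_0\lesssim\sqrt s\lambda$. It remains to show that $w^{(0)}$ has the strictly smallest SIC.

By convexity and (6), every $w\in\Delta$ has $f(w)\ge f(w^*)-2\lambda$. By Proposition 1 and $f(u)\le f(w^*)$, we have $f(w^{(0)})\le f(w^*)+Kd_0^2$. Since $\sqrt s\lambda=o(1)$,
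$$\min_\Delta f\ge v/8,\qquad f(w^{(0)})\le v\le2\sigma^2. \tag{7}$$

**Step 2: larger sets lose.** Let $k\ge1$. We claim that
$$Kd_0^2\le\frac\mu4d_k^2+O(\lambda^2). \tag{8}$$

Suppose first that $64Kq^2\le\mu$, so that $4q\le1/2$. When a false index $j$ is removed from $w$, we have $w_j\le1/2$ and $w_j\le d(w)$. As $u_j=0$ and $\|u\|\le1$, the next starting point $w'$ satisfies
$$d(w')=\frac{\|(w-u-w_je_j)+w_ju\|}{1-w_j}\le4d(w).$$
The first bound in (4) now gives $d_{l-1}\le(4qd_l)\vee r_{l-1}$ for $1\le l\le k$. Therefore
$$d_0\le4qd_1,\qquad d_1\le\max\{d_k,\,r_1,\,r_2/2,\,r_3/4,\dots\}=d_k\vee r_1 .$$
Hence $Kd_0^2\le\frac\mu4(d_k^2+r_1^2)$, which proves (8).

Suppose instead that $64Kq^2>\mu$. The condition on $T_{\min}$ gives $q\le s^{-\theta}$, where
$$\theta=\frac{\kappa_1}{\log(\kappa_2^{-1})}\ge\frac{\kappa_1\kappa_2}{1-\kappa_2}=\frac{\kappa_2L_f}{2\bar M}\gtrsim1 .$$
So $s\lesssim1$, and (8) follows from $d_0\lesssim\sqrt s\lambda$.

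Combining (8) with both bounds of Proposition 1, we get
$$f(w^{(0)})-f(w^{(k)})\le Kd_0^2-\frac\mu4d_k^2+\frac\mu4r_k^2\lesssim k\lambda^2 .$$
By (7) and $\log x\le x-1$, for large $n$ and all $k\ge1$,
$$\mathrm{SIC}(w^{(0)})-\mathrm{SIC}(w^{(k)})\le O(k\log p)-k\log p\,\log\log n<0 .$$

**Step 3: smaller sets lose.** A vector $w$ recorded after $w^{(0)}$ is supported on a proper subset of $S^*$, so $d(w)\ge b/2$. Proposition 1 with $k=0$, the bound $d_0=o(b)$ and (C4) give
$$f(w)-f(w^{(0)})\ge\frac{\mu b^2}{16}-Kd_0^2\ge\frac{\mu b^2}{32}\ge\frac{4\sigma^2sP}n .$$
Recall that $sP/n\le1$. By (7) and the inequality $\log(1+2x)>x$ on $(0,1]$,
$$\mathrm{SIC}(w)-\mathrm{SIC}(w^{(0)})\ge n\log\Big(1+\frac{2sP}n\Big)-sP>0 .$$
Thus PERMITS outputs $w^{(0)}$. ∎

### A.4 Technical Lemma

**Lemma 7.** *Suppose that (C3) holds, $G_{jj}\le K$ for all $j$, and $P\le n$. There is a deterministic $\lambda\lesssim\sqrt{\log p/n}$ such that, for large $n$, (6) holds with probability at least $1-4p^{-3}$.*

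**Proof.** We use the inequalities of Hoeffding and Bernstein (Vershynin, 2018, Theorem 2.6.3 and Corollary 2.8.3). Under (C3), they give an absolute constant $c_0>0$ such that, for all nonzero $a\in\mathbb R^n$ and all $t>0$,
$$\mathbb P(|a^\top\xi|\ge t)\le2\exp\Big(-\frac{c_0t^2}{\sigma^2\|a\|^2}\Big),$$
$$\mathbb P\Big(\Big|\frac{\|\xi\|^2}n-v\Big|\ge t\Big)\le2\exp\Big(-c_0n\Big(\frac{t^2}{\sigma^4}\wedge\frac t{\sigma^2}\Big)\Big).$$
Take $\lambda^2=4K\sigma^2\log p/(c_0n)$. The first inequality and a union bound over the columns give $\mathbb P(\|z\|_\infty>\lambda)\le2p^{-3}$. Apply the second with $t=v/2$, and note that $f(w^*)=\|\xi\|^2/(2n)$. Its right side is at most $2p^{-3}$ for large $n$, because $\log p\le n/\log\log n$. ∎

## Appendix B. Two Examples on the Constants

In both examples the $\xi_i$ equal $\pm\sigma/2$ with equal probability. Then (C3) holds and $f(w^*)=\sigma^2/8$. All estimates below hold with probability tending to one.

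**The constant $C_0$ must depend on $\sigma$.** Fix $C_0$. For small $\sigma\le1$, there is a number $x$ with
$$\log(64/\sigma^2)<x<1/(16C_0\sigma^2).$$
Let $n\to\infty$ with $P/n\to x$, so that $\log p=o(n)$. By Hoeffding's inequality, there are $\pm1$ designs whose largest column correlation tends to zero. With $w^*=(e_1+e_2)/2$ and $\mu=1/2$, all the conditions hold.

Since $\|z\|_\infty\to0$, we have $\sigma^2/16\le f\le4$ on $\Delta$. So $n\log f$ varies by less than $P$, and PERMITS outputs a vector with a single nonzero coordinate.

**The number $\kappa_2$ must stay away from zero.** Let $s\to\infty$, $p=s+1$, $n=s^6$ and $G=I$. Take $\sigma=2$, $\mu=1$, $L_f=1+1/s$, $L^0=10$ and $\gamma=2$. Then $\kappa_2=1/(s+1)$, and $T_{\min}=1$ is allowed. Let $S^*=\{1,\dots,s\}$ with $w_i^*=s^{-2}$ for $2\le i\le s$, so that (C4) holds and $w^*=e_1+o(1)$.

Take the largest allowed $\epsilon$. It is of order $\sqrt{s\log p/n}$, so $\epsilon=o(b)$. Also $\|z\|=o(\epsilon)$, because $\mathbb E\|z\|^2=p/n$. Start from
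$$w^*+\epsilon(e_1+e_p)-\frac{2\epsilon}{s-1}\sum_{i=2}^se_i .$$
Each PG step on $S\supseteq S^*$ uses $M=10$ and gives $w^+-w^*=0.9(w-w^*)+o(\epsilon)$ in Euclidean norm. The first run therefore stops after one step, at
$$w^{(1)}=w^*+0.9\epsilon(e_1+e_p)+o(\epsilon).$$
Removing index $p$ and rescaling gives $w^*+1.8\epsilon e_1+o(\epsilon)$. The second run also stops after one step, at
$$w^{(0)}=w^*+1.62\epsilon e_1+o(\epsilon).$$
Hence $f(w^{(0)})-f(w^{(1)})\ge\epsilon^2/2$, while both losses tend to $1/2$. Since $n\epsilon^2/P\to\infty$, the criterion prefers $w^{(1)}$ to $w^{(0)}$. No recorded vector other than $w^{(0)}$ has support $S^*$, so recovery fails.
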